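\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,tcolorbox}
\usepackage[round]{natbib}

\newtcolorbox{axiombox}[1]{title={\textbf{Axiom:} #1}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}
\newtheorem{example}[lemma]{Example}

\newcommand{\I}{\mathcal I}
\newcommand{\C}{\mathcal C}
\newcommand{\M}{\mathcal M}
\newcommand{\Sa}{\mathcal S}
\newcommand{\E}{\mathbb E}
\newcommand{\LO}{\mathrm{LO}}
\newcommand{\Gint}{G_{\mathrm{int}}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Ent}{Ent}

\title{Incentives in Representative Social Choice:\\ A Square-Root Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

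\begin{document}
\maketitle

\begin{abstract}
In representative social choice, a decision on many issues is learned from a sample in which each individual answers one issue. Qiu (2024) proved generalization bounds for honest answers and left their interaction with incentives open. We determine this interaction up to constant factors. We construct binary candidate spaces of VC dimension at most $d$ on which every mechanism with $n$ samples and regret $\epsilon$ lets some individual gain $\Omega(\sqrt d/(\epsilon n))$ by lying, even without seeing the other answers. We then match this bound on every space of VC dimension $d$, whereas uniformly stable learning gives a bound linear in $d$. Hence regret $\epsilon$ and gain $\eta$ take $\Theta(d/\epsilon^2+\sqrt d/(\epsilon\eta))$ samples. We also obtain tight bounds for coalitions of every size and for scoring rules over any number of outcomes. Finally, we characterize the finite binary instances on which exact truthfulness is compatible with vanishing regret. When issues are equally salient, they are the delta-matroids.
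\end{abstract}

\section{Introduction}

Representative social choice \citep{qiu} describes decisions in which it is infeasible to ask everyone about everything. Each of $n$ sampled individuals states a preference on one sampled issue. A mechanism then settles all issues at once by selecting a member of a \emph{candidate space}. For binary issues, Qiu showed that majority vote comes within $\epsilon$ of the best candidate after $\tilde O(d/\epsilon^2)$ samples, where $d$ is the VC dimension of the space. A similar bound holds for scoring mechanisms on issues with more outcomes.

These guarantees assume honest answers, yet the model itself supplies a motive to lie. An individual is asked about one issue but cares about all of them, and candidates bundle issues together. A false answer may therefore buy a better bundle. Qiu lists the interaction of incentive compatibility with generalization as a direction for future research.

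We determine how far the generalization bounds can be strengthened in this direction. Our main result is that, on the worst candidate space of dimension $d$, the best mechanism satisfies
\[
\text{regret}\ \times\ \text{gain from lying}\;=\;\Theta\big(\sqrt d/n\big)
\]
whenever the regret is small and $n$ is large enough to attain it. The factor $\sqrt d$ is a cost of representation: it disappears if the sampled individuals report on every issue.

\paragraph{Applications} The trade-off arises wherever short answers steer a bundled decision.
\begin{itemize}[leftmargin=2em,itemsep=0.1em]
\item \emph{Consultation.} A city polls each resident about one project and then adopts a package. Our characterization identifies the families of packages for which honesty can be made a dominant strategy.
\item \emph{AI Alignment.} An annotator labels one comparison, and the trained model responds to all prompts. Our binary lower bound uses only linear reward models with weights $\pm1$.
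\end{itemize}

\section{Related Work}

We use the model of \citet{qiu}. The impossibility theorems of that paper concern Arrow's axioms and need at least three outcomes per issue. Ours concern incentives and already hold for two.

\paragraph{Strategyproof Learning} \citet{dekel} and \citet{meir} study regression and classification with strategic labelers; see also \citet{balkanski}. It is known from this literature that sampling can destroy exact truthfulness. Approximate truthfulness is recovered there by drawing many points per agent, which the representative model rules out. Measuring manipulability by the expected gain against independently drawn reports follows \citet{carroll} and \citet{azevedo}.

\paragraph{Stability and Privacy} A mechanism that reacts little to one answer is approximately truthful \citep{mcsherry}. The closest result to ours is by \citet{dagan}. They learn any class of VC dimension $d$ with $\eta$-uniformly stable predictions from $O(d/\epsilon^2+d\log(1/\epsilon)/(\epsilon\eta))$ samples, and prove that uniform stability needs $\Omega(d/(\epsilon\eta))$. Their learner gives the best previous bound we know for our problem. \citet{epasto} likewise show that a lottery which is smooth in total variation must pay a factor $\log|\C|$. We show that incentives cost only the square root of the dimension. Unlike the learner of Dagan and Feldman, our mechanisms use the distribution of issues, which is part of the instance in Qiu's model.

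Several of our tools are borrowed. Gaussian-process perturbation and $L_2$ regularization are used for stability by \citet{block22,block24}. The gradient formula for a Gaussian-smoothed maximum appears in \citet{abernethy}, and stability from strong convexity goes back to \citet{bousquet}. Our lower bound averages over a hypercube as in \citet{assouad}, and pairs a sign vector with the signs of its Hadamard transform, much as in the Forrelation problem \citep{aaronson}.

\paragraph{Constrained Voting} For complete ballots, \citet{dokow} study manipulation under Hamming preferences, and \citet{cohen} derive strategyproofness from a condition that limits how much an outcome can change. Our exact characterization uses a condition of a similar kind, which we prove necessary for all mechanisms. Its translation into delta-matroids \citep{bouchet} is the polytope theorem of \citet{gelfand}.

\section{Problem Settings}

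\paragraph{Issues and Candidates} An \emph{instance} has a finite or countable set $\I$ of issues, each with $N$ outcomes, and a saliency distribution $(D_i)_{i\in\I}$ with full support. Write $\LO(N)$ for the linear orders of the outcomes. A \emph{profile} is a map $\I\to\LO(N)$. The instance also specifies a nonempty candidate space $\C$ of profiles and a scoring rule $s:\LO(N)^2\to[0,1]$. In a \emph{binary} instance, $N=2$, we identify $\LO(2)$ with $\{\pm1\}$, and $s(o,o')=(1+oo')/2$.

\paragraph{Population} A population is a distribution over profiles, with marginal $\M(i)$ on issue $i$. The utility of an individual with profile $v$, and its population average, are
\[
u_v(C)=\sum_i D_i\,s(v(i),C(i)),\qquad U_\M(C)=\E_{i\sim D,\;o\sim\M(i)}\,s(o,C(i)).
\]
A sample $\Sa=((o_r,i_r))_{r=1}^n$ consists of independent pairs with $i_r\sim D$ and $o_r\sim\M(i_r)$. The sample utility is $\hat U_\Sa(C)=\frac1n\sum_r s(o_r,C(i_r))$. All utilities extend to lotteries by expectation.

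\paragraph{Mechanisms} A mechanism $f$ maps samples of size $n$ to lotteries over $\C$. It may depend on the instance, but not on the population. Its \emph{regret} is
\[
\sup_\M\Big(\sup_{C\in\C}U_\M(C)-\E_\Sa\,U_\M(f(\Sa))\Big).
\]
Qiu's majority vote and scoring mechanisms output a maximizer of $\hat U_\Sa$.

\paragraph{Incentives} Individuals can misreport their answers, but cannot choose their issues.

\begin{definition}[Gain from Lying]
Let $T$ be a nonempty set of at most $k$ positions of a sample $\Sa$. Let $v_r$, for $r\in T$, be profiles with $v_r(i_r)=o_r$. Let $\Sa'$ agree with $\Sa$ except possibly in the answers at $T$. The \emph{coalition gain} $G_k(f)$ is the supremum, over all these choices, of
\[
\min_{r\in T}\big[u_{v_r}(f(\Sa'))-u_{v_r}(f(\Sa))\big].
\]
For the \emph{interim gain} $\Gint(f)$, fix a population, one position, its issue, a profile and a misreport. Average that individual's gain over the other $n-1$ pairs, drawn from the population, and take the supremum over the fixed choices.
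\end{definition}

\begin{axiombox}{$\eta$-Incentive Compatibility ($\eta$-IC)}
No individual can gain more than $\eta$ by lying, whatever the others report: $G_1(f)\le\eta$. A $0$-IC mechanism is called \emph{truthful}.
\end{axiombox}

\begin{remark}
We have $0\le\Gint\le G_1$. For individuals, we prove lower bounds on $\Gint$ and upper bounds on $G_1$. The results therefore hold whether or not the liar sees the other answers.
\end{remark}

\section{Summary of Key Results}

Throughout, $d\ge1$ and $1\le k\le n$ are integers, $0<\epsilon\le1/800$, and $c,c'$ are positive absolute constants. Define
\[
\Gamma(t,d)=\min\big\{1,\ \sqrt t,\ t\sqrt d\big\}.
\]

\paragraph{The Square-Root Law (Sections \ref{sec:lower}, \ref{sec:upper})} For binary spaces of VC dimension $d$ and $n\ge c'd/\epsilon^2$, the optimal worst-case coalition gain at regret $\epsilon$ is $\Theta(\Gamma(k/(\epsilon n),d))$. Theorem \ref{thm:lower} gives the hard spaces, and Theorem \ref{thm:upper} gives one mechanism that is optimal for all $k$.

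\paragraph{Exact Truthfulness (Section \ref{sec:exact})} On every finite binary instance, either majority vote with a fixed tie-breaking rule is truthful, or every sufficiently accurate mechanism has gain $\Omega(1/(\epsilon n))$. The edges of the convex hull of $\C$ decide which case holds (Theorem \ref{thm:exact}).

\paragraph{Scoring Rules (Section \ref{sec:general})} With $N$ outcomes and at most $(N!)^d$ candidates, the same law holds with $t=k\ln(N!)/(\epsilon n)$ (Theorem \ref{thm:general}). The construction also shows that Qiu's sample bound for scoring mechanisms has optimal dependence on $|\I|$, $N$ and $\epsilon$.

\medskip
All proofs are in the appendices.

\section{Incentives in Binary Representative Social Choice}

We start with the simplest reason to lie.

\begin{example}[A Bundle of Three]
Take three equally salient issues and the candidates $(+,+,+)$ and $(-,-,-)$. An individual with profile $(+,-,-)$ is asked about the first issue. Whenever her answer decides the majority vote, lying raises her utility from $1/3$ to $2/3$. So majority vote has $G_1\ge1/3$ at every sample size.
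\end{example}

\subsection{Binary Lower Bound}\label{sec:lower}

Randomization can spread such a jump over many answers. The next construction limits how much this helps. Let $q$ be a power of two, and let $H\in\{\pm1\}^{q\times q}$ be a Hadamard matrix, so that $H^\top H=qI$. We apply $\sgn$ entrywise, with $\sgn(0)=1$.

\begin{definition}[Hadamard Space]\label{def:had}
There are $3q$ equally salient issues $a_j,b_j,h_j$, for $j\in[q]$. For each $\phi\in\{\pm1\}^q$ there is a candidate $C_\phi$ with
\[
C_\phi(a_j)=C_\phi(b_j)=\phi_j,\qquad C_\phi(h_j)=\sgn(H\phi)_j .
\]
\end{definition}

This space has $2^q$ candidates and VC dimension $q$. Each candidate decides each issue by the sign of a linear reward with weights $\phi$.

\begin{theorem}[Binary Lower Bound]\label{thm:lower}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item For every $d$, there is a Hadamard space with $q\le d$ on which every mechanism with regret at most $\epsilon$ satisfies
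\[
\Gint(f)\ge\frac{c\sqrt d}{\epsilon n}\qquad\text{and}\qquad n\ge\frac{cd}{\epsilon^2}.
\]
\item For every $d,\epsilon,n,k$, there is a Hadamard space with $q\le d$ on which every mechanism with regret at most $\epsilon$ satisfies $G_k(f)\ge c\,\Gamma(k/(\epsilon n),d)$.
\end{enumerate}
\end{theorem}

\begin{remark}[Where the Square Root Comes From]
An accurate mechanism must typically reverse $\phi_j$ when about $\epsilon n/q$ answers on $a_j$ change. That issue has saliency only $1/(3q)$. However, an individual whose preferences on $h_1,\dots,h_q$ follow the $j$th column of $H$ has a stake of order $1/\sqrt q$ in $\phi_j$. To her, each of those answers is worth about $\sqrt q/(\epsilon n)$.
\end{remark}

\subsection{A Matching Mechanism}\label{sec:upper}

Suppose that $\I$ is finite; the countable case follows by truncation. Let $K=\conv(\C)\subseteq[-1,1]^\I$, with inner product $\langle x,y\rangle_D=\sum_iD_ix(i)y(i)$ and norm $\|\cdot\|_D$. The utilities of a lottery are affine functions of its mean, so we regard them as functions on $K$.

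\begin{definition}[Smoothed Majority Vote]\label{def:smooth}
Fix $\sigma,\lambda>0$. Let $(g_i)_{i\in\I}$ be independent standard Gaussians, and put $W_g(x)=\sum_i\sqrt{D_i}\,g_i\,x(i)$. Let $x_{\Sa,g}$ be the unique maximizer over $K$ of
\[
\hat U_\Sa(x)+\sigma W_g(x)-\tfrac\lambda2\|x\|_D^2 .
\]
The mechanism outputs a lottery with mean $\bar x_\Sa=\E_g\,x_{\Sa,g}$.
\end{definition}

\begin{theorem}[Binary Upper Bound]\label{thm:upper}
For every binary instance of VC dimension at most $d$ and every $n\ge c'd/\epsilon^2$, there is a mechanism with regret at most $\epsilon$ such that
\[
G_k(f)\le c'\,\Gamma\big(k/(\epsilon n),d\big)\qquad\text{for all }k.
\]
\end{theorem}

The proof bounds an individual's utility directly. Each profile is a unit vector for $\|\cdot\|_D$, so her utility can be recovered from a single Gaussian direction. The dimension enters only through the regret caused by the noise, which is $O(\sigma\sqrt d)$.

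\begin{corollary}[Sample Complexity]\label{cor:binary}
For $\eta>0$, the number of samples needed for regret $\epsilon$ and $\eta$-IC, in the worst case over binary instances of VC dimension at most $d$, is
\[
\Theta\Big(\frac d{\epsilon^2}+\frac{\sqrt d}{\epsilon\eta}\Big).
\]
\end{corollary}

Thus $\eta$-IC costs only a constant factor in samples exactly when $\eta=\Omega(\epsilon/\sqrt d)$. With complete ballots, the dimension plays no role.

\begin{proposition}[Complete Ballots]\label{prop:full}
On any finite binary instance, suppose that each of $n\ge1/\epsilon^2$ sampled individuals reports a whole profile. Then regret $\epsilon$ is achievable with individual gain at most $1/(\epsilon n)$.
\end{proposition}

\subsection{Case Study: When Majority Vote Is Truthful}\label{sec:exact}

We next identify the instances on which there is no trade-off at all.

\begin{definition}[Balanced Instance]
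In a finite binary instance, two candidates are \emph{adjacent} if they are the only maximizers in $\C$ of some linear function, that is, if they span an edge of $\conv(\C)$. The instance is \emph{balanced} if any two adjacent candidates differ either on one issue or on two equally salient issues.
\end{definition}

\begin{theorem}[Truthfulness Dichotomy]\label{thm:exact}
Consider a finite binary instance.
\begin{enumerate}[label=(\alph*)]
\item If it is balanced, majority vote with lexicographic tie-breaking is truthful for every $n$.
\item Otherwise there are $\kappa,\epsilon_0>0$, depending only on the instance, such that every mechanism with regret at most $\epsilon\le\epsilon_0$ has $\Gint(f)\ge\kappa^2/(8\epsilon n)$.
\end{enumerate}
\end{theorem}

\begin{corollary}[Delta-Matroids]\label{cor:delta}
On a finite binary instance with uniform saliency, truthful mechanisms with arbitrarily small regret exist if and only if the sets $\{i:C(i)=1\}$, for $C\in\C$, form a delta-matroid.
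\end{corollary}

For example, choosing a fixed number of equally salient projects can be done truthfully, and so can choosing a spanning tree. Choosing all or none of three projects cannot.

\section{Incentives in General Representative Social Choice}\label{sec:general}

Now let $N\ge3$ and $\Lambda=\ln(N!)=\Theta(N\log N)$. We measure the candidate space by the condition $|\C|\le(N!)^d$, which always holds with $d=|\I|$ when $\I$ is finite.

Maximizing sample utility plus a multiple of the entropy gives the exponential mechanism, whose standard gain bound is $O(d\Lambda/(\epsilon n))$. A second entropy term replaces $d$ by $\sqrt d$.

\begin{definition}[Two-Entropy Scoring Mechanism]\label{def:entropy}
For a lottery $P$ over $\C$, let $P_i$ be the law of $C(i)$ when $C\sim P$. Write $\Ent$ for Shannon entropy in nats. The mechanism outputs the lottery that maximizes
\[
\hat U_\Sa(P)+\frac{\epsilon}{4\Lambda}\Big(\frac1d\Ent(P)+\sum_iD_i\Ent(P_i)\Big).
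\]
\end{definition}

\begin{theorem}[General Square-Root Law]\label{thm:general}
Put $t=k\Lambda/(\epsilon n)$.
\begin{enumerate}[label=(\alph*)]
\item For every instance with $|\C|\le(N!)^d$ and every $n\ge2d\Lambda/\epsilon^2$, the two-entropy mechanism has regret at most $\epsilon$ and $G_k\le\sqrt2\,\Gamma(t,d)$ for all $k$.
\item For every $N\ge3$, there is a scoring rule $s$, with $1-s$ a metric, for which the following holds. For every $d$, there is an instance on which regret at most $\epsilon$ forces
\[
\Gint(f)\ge\frac{c\Lambda\sqrt d}{\epsilon n}\qquad\text{and}\qquad n\ge\frac{cd\Lambda}{\epsilon^2}.
\]
For every $d,\epsilon,n,k$, there is an instance on which it forces $G_k(f)\ge c\,\Gamma(t,d)$. These instances have at most $3d$ issues and at most $(N!)^d$ candidates.
\end{enumerate}
\end{theorem}

\begin{corollary}[Sample Complexity for Scoring Rules]\label{cor:general}
Let $m\ge3$ and $\eta>0$. In the worst case over instances with at most $m$ issues and $N$ outcomes, the number of samples needed for regret $\epsilon$ and $\eta$-IC is
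\[
\Theta\bigg(N\log N\Big(\frac m{\epsilon^2}+\frac{\sqrt m}{\epsilon\eta}\Big)\bigg).
\]
\end{corollary}

The first term is Qiu's bound for scoring mechanisms, and it is necessary even when all answers are honest. The second term is the cost of incentives.

\section{Conclusion}

We have determined, up to constants, how much incentive compatibility can be added to the generalization bounds of representative social choice. We have also identified the finite binary instances on which it can be made exact.

\paragraph{Implications for AI Alignment} A model that generalizes lets one label affect many prompts. An annotator's stake in a label can then exceed the saliency of its prompt by a factor of order $\sqrt d$. On our hard spaces no accurate training rule avoids this, and suitable smoothing ensures that the gain is never worse.

\paragraph{Limitations and Future Directions} Our gains are worst-case over individuals, and a typical individual may gain less. The lower bound for $N\ge3$ uses a constructed scoring rule, so particular rules may be cheaper. The smoothed and two-entropy mechanisms are randomized and use the saliency distribution. We do not claim that they are computationally efficient or that they satisfy Qiu's Arrow-type axioms. We leave open the trade-off for individuals who answer several issues each.

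\paragraph{Broader Impact Statement} This work is theoretical. It may help designers of consultations and feedback pipelines judge when the assumption of honest answers is reasonable.

\appendix

\section{Additional Definitions and Standard Facts}

\paragraph{VC Classes} The VC dimension of $\C\subseteq\{\pm1\}^\I$ is the largest size of a set of issues on which $\C$ realizes all sign patterns. There is an absolute constant $c_0$ such that, for finite $\I$, VC dimension at most $d$, and any $D$ and $\M$,
\begin{equation}\label{eq:vc}
\E_\Sa\max_{C\in\C}|\hat U_\Sa(C)-U_\M(C)|\le c_0\sqrt{d/n},
\qquad
\E_g\max_{C\in\C}W_g(C)\le c_0\sqrt d .
\end{equation}
Both follow from Dudley's entropy integral and the covering bound for VC classes \citep[Chapter 8]{vershynin}. By convexity, the maxima may be taken over $K$.

\paragraph{Delta-Matroids} A nonempty family $\mathcal F$ of subsets of a finite set is a \emph{delta-matroid} if, for all $X,Y\in\mathcal F$ and $i\in X\triangle Y$, some $j\in X\triangle Y$ (possibly $j=i$) has $X\triangle\{i,j\}\in\mathcal F$. This holds if and only if every edge of the convex hull of its indicator vectors is parallel to some $e_i$ or $e_i\pm e_j$ \citep{gelfand,borovik}.

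\paragraph{Strong Concavity} Call $F$ \emph{strongly concave} for a norm $\|\cdot\|$ if, for $0\le\tau\le1$,
\[
F((1-\tau)x+\tau y)\ge(1-\tau)F(x)+\tau F(y)+\tfrac12\tau(1-\tau)\|x-y\|^2 .
\]
By Pinsker's inequality, entropy is strongly concave for $\|\cdot\|_1$. If $x$ maximizes such an $F$ on a convex set, letting $\tau\to0$ gives $F(x)-F(y)\ge\frac12\|x-y\|^2$. So if $F,F'$ are strongly concave on the same set, with maximizers $x,x'$, then
\begin{equation}\label{eq:sc}
\|x-x'\|^2\le(F'-F)(x')-(F'-F)(x).
\end{equation}

\section{The Transport and Hadamard Lemmas}

The first lemma turns a difference between two populations into a profitable lie.

\begin{lemma}[Transport Lemma]\label{lem:transport}
Suppose that the law of one sampled pair under $\M^+$ is obtained from its law under $\M^-$ by moving mass $p>0$ from $(o,i)$ to $(o',i)$. Let $v$ be a profile with $v(i)=o$, and put
\[
\Delta=\E_{\Sa\sim\M^+}u_v(f(\Sa))-\E_{\Sa\sim\M^-}u_v(f(\Sa)).
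\]
Then $\Delta\le np\,\Gint(f)$ and $\Delta\le(1+np/k)\,G_k(f)$.
\end{lemma}

\begin{proof}
Let $\M^\tau=(1-\tau)\M^-+\tau\M^+$. The expected value of $u_v(f(\Sa))$ under $\M^\tau$ is a polynomial in $\tau$. By the product rule, its derivative is
\[
p\sum_{r=1}^n\E_{\Sa_{-r}\sim\M^\tau}\big[u_v(f(\Sa_{-r},(o',i)))-u_v(f(\Sa_{-r},(o,i)))\big],
\]
where the displayed pair occupies position $r$. Each summand is at most $\Gint(f)$. Integrating over $[0,1]$ gives the first bound.

For the second, couple the two samples by marking each position independently with probability $p$. A marked position holds $(o,i)$ in the sample from $\M^-$ and $(o',i)$ in the sample from $\M^+$. An unmarked position holds the same pair in both. If $Z$ positions are marked, we can pass from the first sample to the second in $\lceil Z/k\rceil$ steps. Each step is a misreport by at most $k$ individuals with profile $v$, so it raises $u_v$ by at most $G_k(f)$. Finally, $\E\lceil Z/k\rceil\le1+np/k$.
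\end{proof}

We prove the binary and general lower bounds together. Say that $s$ \emph{encodes $L$ bits} if there are $\gamma\in[1/4,1/2]$, distinct orders $\rho_{l,y}$ for $l\in[L]$ and $y=\pm1$, and distinct orders $\pi_x$ for $x\in\{\pm1\}^L$, such that
\begin{equation}\label{eq:encode}
s(\rho_{l,y},\pi_x)=\gamma(1+yx_l).
\end{equation}
The binary rule encodes one bit, with $\gamma=1/2$ and $\rho_{1,y}=\pi_y=y$.

The \emph{$L$-bit Hadamard space} has the issues and saliency of Definition \ref{def:had}. It has one candidate for each matrix $\phi\in\{\pm1\}^{q\times L}$. Writing $\psi=\sgn(H\phi)$, and $\phi_j,\psi_j$ for the $j$th rows, we set
\[
C_\phi(a_j)=C_\phi(b_j)=\pi_{\phi_j},\qquad C_\phi(h_j)=\pi_{\psi_j}.
\]
For the binary rule this is Definition \ref{def:had}.

\begin{lemma}[Hadamard Lemma]\label{lem:had}
On the $L$-bit Hadamard space, every mechanism with regret at most $\epsilon\le1/800$ satisfies
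\[
\Gint(f)\ge\frac{L\sqrt q}{10400\,\epsilon n},\qquad
G_k(f)\ge\frac1{156}\min\Big\{\frac1{\sqrt q},\ \frac{3kL\sqrt q}{400\,\epsilon n}\Big\},\qquad
n\ge\frac{qL}{(400\,\epsilon)^2}.
\]
\end{lemma}

\begin{proof}
Matrix norms and inner products in this proof are entrywise and unnormalized. Put $\beta=400\epsilon\le1/2$.

\emph{Step 1: Accuracy forces approximate recovery.} For $\theta\in\{\pm1\}^{q\times L}$, define marginals $\M_\theta$ as follows. On $a_j$, the answer $\rho_{l,y}$ has probability $(1+\beta y\theta_{jl})/(2L)$. On $b_j$ and $h_j$, each $\rho_{l,y}$ has probability $1/(2L)$. By \eqref{eq:encode},
\[
U_{\M_\theta}(C_\phi)=\gamma+\frac{\gamma\beta}{3qL}\langle\theta,\phi\rangle,
\qquad
U_{\M_\theta}(C_\theta)-U_{\M_\theta}(C_\phi)=\frac{\gamma\beta}{6qL}\|\theta-\phi\|_2^2 .
\]
Draw $\theta$ uniformly, then $\Sa$ from $\M_\theta$, then $C_\phi$ from $f(\Sa)$. The regret bound gives
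\begin{equation}\label{eq:recover}
\E\|\theta-\phi\|_2^2\le\frac{6qL\epsilon}{\gamma\beta}\le\frac{qL}{16}.
\end{equation}

\emph{Step 2: The decisions on the issues $h_j$ depend on $\theta$.} Since $\langle H\phi,\psi\rangle=\|H\phi\|_1$,
\[
\langle H\theta,\psi\rangle\ge\|H\phi\|_1-\|H(\theta-\phi)\|_1\ge\|H\theta\|_1-2\|H(\theta-\phi)\|_1 .
\]
Each entry $Z$ of $H\theta$ is a sum of $q$ independent uniform signs, so $\E Z^2=q$ and $\E Z^4\le3q^2$. H\"older's inequality gives $\E|Z|\ge(\E Z^2)^{3/2}/(\E Z^4)^{1/2}\ge\sqrt{q/3}$. Also, by Cauchy--Schwarz, $H^\top H=qI$ and \eqref{eq:recover},
\[
\E\|H(\theta-\phi)\|_1\le\sqrt{qL}\cdot\sqrt q\cdot\E\|\theta-\phi\|_2\le Lq^{3/2}/4 .
\]
Therefore
\[
\sum_{j,l}\E\big[\theta_{jl}(H^\top\psi)_{jl}\big]=\E\langle H\theta,\psi\rangle\ge\Big(\frac1{\sqrt3}-\frac12\Big)Lq^{3/2}\ge\frac{Lq^{3/2}}{13}.
\]
One of the $qL$ terms, say $(j,l)$, is at least $\sqrt q/13$. Conditioning on the other entries of $\theta$, we find $\theta^+,\theta^-$ that differ only in $\theta^\pm_{jl}=\pm1$ and satisfy
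\begin{equation}\label{eq:pair}
\E\big[(H^\top\psi)_{jl}\mid\theta^+\big]-\E\big[(H^\top\psi)_{jl}\mid\theta^-\big]\ge\frac{2\sqrt q}{13}.
\end{equation}

\emph{Step 3: The manipulator.} For all $z\in[q]$, set
\[
v(a_z)=\rho_{l,-1},\qquad v(b_z)=\rho_{l,+1},\qquad v(h_z)=\rho_{l,H_{zj}} .
\]
Her scores on $a_z$ and $b_z$ always sum to $2\gamma$. Hence
\[
u_v(C_\phi)=\gamma+\frac{\gamma}{3q}(H^\top\psi)_{jl}.
\]
Passing from $\M_{\theta^-}$ to $\M_{\theta^+}$ moves mass $p=\beta/(3qL)$ from $(\rho_{l,-1},a_j)$ to $(\rho_{l,+1},a_j)$, and $v(a_j)=\rho_{l,-1}$. So Lemma \ref{lem:transport} applies, and \eqref{eq:pair} gives $\Delta\ge1/(78\sqrt q)$. The first two claims follow from $\Gint\ge\Delta/(np)$ and $G_k\ge\frac\Delta2\min\{1,k/(np)\}$.

\emph{Step 4: The sample size.} By \eqref{eq:recover}, some entry $(j,l)$ has $\Pr[\phi_{jl}\ne\theta_{jl}]\le1/64$. Conditioning again, we find two matrices that differ only in this entry and whose sample laws have total variation distance at least $31/32$. The Kullback--Leibler divergence between these laws is
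\[
n\cdot\frac{\beta}{3qL}\ln\frac{1+\beta}{1-\beta}\le\frac{n\beta^2}{qL},
\]
because $\beta\le1/2$. Pinsker's inequality gives $n\beta^2/(qL)\ge2(31/32)^2\ge1$.
\end{proof}

\section{Proofs in the Binary Setting}

\subsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}

\begin{proof}
Apply Lemma \ref{lem:had} with $L=1$. For (a), let $q$ be the largest power of two that is at most $d$, so that $q>d/2$.

For (b), put $t=k/(\epsilon n)$. The lemma bounds $G_k$ below by an absolute constant times $\min\{q^{-1/2},t\sqrt q\}$. If $t\ge1$, take $q=1$, and this minimum is $1$. If $t<1$, let $q$ be the largest power of two that is at most $\min\{d,1/t\}$. The minimum is then $t\sqrt q\ge\min\{t\sqrt d,\sqrt t\}/\sqrt2$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper} and Corollary \ref{cor:binary}}

\begin{proof}
First let $\I$ be finite. Use Definition \ref{def:smooth} with $\lambda=\epsilon/2$ and $\sigma=\epsilon/(4c_0\sqrt d)$, and assume $n\ge16c_0^2d/\epsilon^2$.

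\emph{Regret.} Fix $\M$ and an optimal candidate $C^*$. Since $\|C^*\|_D=1$, the optimality of $x_{\Sa,g}$ gives
\[
\hat U_\Sa(x_{\Sa,g})\ge\hat U_\Sa(C^*)+\sigma W_g(C^*)-\sigma\max_{x\in K}W_g(x)-\lambda/2 .
\]
Take expectations, using $\E\hat U_\Sa(C^*)=U_\M(C^*)$ and $\E W_g(C^*)=0$. By \eqref{eq:vc}, the regret is at most $c_0\sqrt{d/n}+c_0\sigma\sqrt d+\lambda/2\le3\epsilon/4$.

\emph{Gain.} Let $\Sa,\Sa'$ differ in at most $k$ answers, and put $t=k/(\epsilon n)$. Then $|\hat U_{\Sa'}-\hat U_\Sa|\le k/n$ on $K$. For any profile $v$, the change in utility is $\frac12\langle v,\bar x_{\Sa'}-\bar x_\Sa\rangle_D$, which is at most $1$. We bound it in two further ways.

Let $\Phi_\Sa(g)$ be the maximum value of the objective in Definition \ref{def:smooth}. It is convex and Lipschitz in $g$. Since the maximizer is unique, it is differentiable, with $\partial\Phi_\Sa/\partial g_i=\sigma\sqrt{D_i}\,x_{\Sa,g}(i)$. Gaussian integration by parts yields
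\[
\E_g\big[W_g(v)\,\Phi_\Sa(g)\big]=\sum_i\sqrt{D_i}\,v(i)\,\E_g\frac{\partial\Phi_\Sa}{\partial g_i}=\sigma\langle v,\bar x_\Sa\rangle_D .
\]
We have $|\Phi_{\Sa'}-\Phi_\Sa|\le k/n$ everywhere, and $W_g(v)$ is a standard Gaussian. Therefore
\[
\tfrac12\langle v,\bar x_{\Sa'}-\bar x_\Sa\rangle_D\le\frac{k}{2\sigma n}\,\E|W_g(v)|\le2c_0\,t\sqrt d .
\]

Next, for each fixed $g$, both objectives are strongly concave for $\sqrt\lambda\,\|\cdot\|_D$. By \eqref{eq:sc}, $\lambda\|x_{\Sa',g}-x_{\Sa,g}\|_D^2\le2k/n$. Averaging over $g$ gives $\|\bar x_{\Sa'}-\bar x_\Sa\|_D\le2\sqrt t$, so the change in utility is at most $\sqrt t$.

\emph{Countable $\I$.} Choose a finite set of issues whose complement has saliency at most $\xi=\min\{\epsilon/4,1/n\}$. Merge the complement into one issue, on which every candidate is redefined to be $+1$. This does not increase the VC dimension. Run the finite mechanism, which is unaffected by answers on the merged issue, and map each output to a fixed original candidate that gives rise to it. Utility differences between candidates change by at most $\xi$. So regret and gain increase by at most $\xi$, which suffices because $1/n\le\Gamma(t,d)$.

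Corollary \ref{cor:binary} follows from the case $k=1$ and Theorem \ref{thm:lower}(a).
\end{proof}

\subsection{Proof of Proposition \ref{prop:full}}

\begin{proof}
Let $\bar v$ be the average reported profile and $\mu$ the population mean. Output a lottery whose mean maximizes $\langle\bar v,x\rangle_D-\frac\epsilon2\|x\|_D^2$ over $K$. For honest reports, $\E\|\bar v-\mu\|_D\le n^{-1/2}$. Comparing with an optimal candidate as above bounds the regret by $\frac12(n^{-1/2}+\epsilon/2)\le\epsilon$. The maximizer is the projection of $\bar v/\epsilon$ onto $K$, and projection is nonexpansive. One report therefore moves it by at most $2/(\epsilon n)$, and changes any utility by at most $1/(\epsilon n)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:exact} and Corollary \ref{cor:delta}}

\begin{proof}
(a) Number the issues $1,\dots,m$. Majority vote with lexicographic tie-breaking maximizes the linear function
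\[
F(X)=\sum_{r=1}^no_rX(i_r)+\sum_{j=1}^m3^{-j}X(j),
\]
which is injective on $\{\pm1\}^m$ for every sample. Suppose that an individual with profile $v$ is asked about issue $i$, and that reporting $-o$ in place of $o=v(i)$ changes the winner from $C$ to $C'\ne C$.

Let $F_\tau(X)=F(X)-2\tau oX(i)$. Then $C$ uniquely maximizes $F_0$, and $C'$ uniquely maximizes $F_1$. This forces $C(i)=o$ and $C'(i)=-o$. On each of the sets $\{X\in\C:X(i)=o\}$ and $\{X\in\C:X(i)=-o\}$, the difference $F_\tau-F$ is constant. So for every $\tau$, the unique maximizers of $F_\tau$ on these two sets are $C$ and $C'$. They tie at some $\tau\in(0,1)$, and are therefore adjacent.

The lie loses $D_i$ on issue $i$. By balance, it changes at most one other issue, whose saliency is also $D_i$. Hence $u_v(C')\le u_v(C)$.

(b) Take adjacent $C,C'$ that violate balance. Let $J$ be the set of issues on which they differ, and let $i$ be a least salient issue in $J$. Then
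\[
\kappa=\sum_{j\in J\setminus\{i\}}D_j-D_i>0 .
\]
Name the candidates so that $C(i)=-1$ and $C'(i)=1$. Let $v$ agree with $C'$ except that $v(i)=-1$. Then $u_v(C')-u_v(C)=\kappa$.

Describe marginals by their means $\mu\in[-1,1]^\I$, so that $U_\mu(X)=\frac12(1+\langle\mu,X\rangle_D)$. By adjacency and scaling, some $\mu\in[-\frac12,\frac12]^\I$ makes $C$ and $C'$ optimal, with every other candidate worse by at least some $\zeta>0$. Choose $\epsilon_0=\frac\kappa4\min\{\zeta,D_i/2\}$. For $\epsilon\le\epsilon_0$, put $p=4\epsilon/\kappa$ and $\mu^\pm=\mu\pm(p/D_i)e_i$. These are valid means, and $p\le\zeta$.

Under $\mu^+$, candidate $C'$ beats every other candidate by at least $p$. Under $\mu^-$, the same holds for $C$. In each case, the mechanism misses the optimum with probability at most $\epsilon/p=\kappa/4$. Passing from $\mu^-$ to $\mu^+$ moves mass $p$ from $(-1,i)$ to $(1,i)$. Since $0\le u_v\le1$, Lemma \ref{lem:transport} applies with $\Delta\ge\kappa/2$. This gives $\Gint(f)\ge\kappa/(2np)=\kappa^2/(8\epsilon n)$.

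For the corollary, the regret of majority vote tends to zero by \eqref{eq:vc}. On an unbalanced instance, (b) bounds the regret of every truthful mechanism away from zero. Under uniform saliency, balance is exactly the edge condition for delta-matroids.
\end{proof}

\section{Proofs in the General Setting}

\subsection{Proof of Theorem \ref{thm:general} and Corollary \ref{cor:general}}

\begin{proof}
(a) Put $\lambda=\epsilon/(4\Lambda)$. The entropy term in Definition \ref{def:entropy} lies in $[0,2\lambda\Lambda]=[0,\epsilon/2]$. So the output has sample utility within $\epsilon/2$ of the maximum. By Hoeffding's lemma and the maximal inequality for sub-Gaussian variables,
\[
\E\max_{C\in\C}\big(\hat U_\Sa(C)-U_\M(C)\big)\le\sqrt{\frac{\ln|\C|}{2n}}\le\frac\epsilon2 .
\]
Since $\E\hat U_\Sa(C^*)=U_\M(C^*)$ for an optimal candidate $C^*$, the regret is at most $\epsilon$.

Let $P,P'$ be the outputs on two samples that differ in at most $k$ answers, and put
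\[
A=\|P-P'\|_1,\qquad B=\Big(\sum_iD_i\|P_i-P'_i\|_1^2\Big)^{1/2}.
\]
Each map $P\mapsto P_i$ is linear. The objective is therefore strongly concave for a norm whose square at $P-P'$ is $\lambda(A^2/d+B^2)$. The two sample utilities differ by at most $k/n$ on each candidate. So \eqref{eq:sc} gives
\[
\frac{A^2}d+B^2\le\frac{kA}{\lambda n}=4tA .
\]
Since $A\le2$, we get $B\le\sqrt{8t}$. The left side is also at least $2AB/\sqrt d$, so $B\le2t\sqrt d$; this includes the case $A=0$, in which $B=0$. Because $s$ takes values in $[0,1]$, every profile $v$ satisfies
\[
|u_v(P')-u_v(P)|\le\tfrac12\sum_iD_i\|P_i-P_i'\|_1\le\tfrac12B\le\min\{\sqrt{2t},\ t\sqrt d\}.
\]
The gain is also at most $1$, which proves (a).

(b) Let $L=\lfloor\log_2N!\rfloor-1\ge1$. Then $2L+2^L\le2^{L+1}\le N!$ and $\Lambda\le L+2\le3L$. Choose the $2L+2^L$ orders $\rho_{l,y}$ and $\pi_x$ to be all distinct. Define $s$ on the pairs $(\rho_{l,y},\pi_x)$ by \eqref{eq:encode} with $\gamma=1/4$, and extend it symmetrically. Set $s(o,o)=1$, and $s=1/2$ on all remaining pairs. Off the diagonal, $1-s$ takes values in $\{1/2,1\}$, so it is a metric.

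For $q\le d$, the $L$-bit Hadamard space has at most $3d$ issues and $2^{qL}\le(N!)^d$ candidates. Apply Lemma \ref{lem:had} and use $L\ge\Lambda/3$. Taking $q$ to be the largest power of two that is at most $d$ gives the bounds on $\Gint$ and $n$. The lemma also bounds $G_k$ below by an absolute constant times $\min\{q^{-1/2},t\sqrt q\}$. The choice of $q$ in Appendix \ref{app:lower} makes this minimum at least $\Gamma(t,d)/\sqrt2$.

Corollary \ref{cor:general} follows from (a) with $d=m$ and $k=1$, and from (b) with $d=\lfloor m/3\rfloor$.
\end{proof}

\end{document}
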